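# A Ratio Test Proof of Konno's Cutting Plane Theorem for Bilinear Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A bilinear program is linear in each of two separately constrained blocks of variables, but it may have many local maxima. Konno [8], following Tuy [11], removes a locally maximum pair of vertices by a cut in one block. His main theorem (Theorem 3.3 of [8]) says that no point of the region cut off improves on the best known value by more than ε. He also shows that his algorithm, if it stops, returns an ε-optimal solution (Theorem 3.4), and that each intercept of the cut is the value of a linear program (Theorem 3.5). This paper derives all three statements from one formula: each intercept is the infimum of a ratio of two affine functions.

Konno proves the main theorem by truncating the infinite intercepts, applying his theorem on optimal pairs of vertices, and passing to a limit. The simplest earlier proof known to us views the cut as a concavity cut (see Horst and Tuy [7, Chapter IX] and Alarie et al. [1]). Maximizing over the second block gives a convex function of the first. The region cut off is described by its vertices and rays, and is placed in a level set of that function by convexity and, for the rays, by a recession or limit argument.

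Neither argument tells us what the intercepts are. Konno finds them by a separate proof that applies linear programming duality twice. For the related polar cuts [10], they are computed by a modified Newton method or by a dual method [6]. A recent account of the cut for convex quadratic maximization is in [9].

The proof below has one step for each task:

| Task | Earlier arguments | This paper |
|---|---|---|
| Validity of the cut | vertex optimality, or convexity of the marginal function | one sum of scalar inequalities |
| Infinite intercepts | truncation and limit, or recession directions | no separate argument |
| Linear program for the intercepts | the duality theorem, twice | one substitution |

The devices used are classical. Normalizing a family of linear inequalities and taking the worst coefficient of each variable is the principle of disjunctive cuts (Balas [3]). It also underlies the treatment of intersection cuts [2] by sublinear functions [4]. The substitution is that of Charnes and Cooper [5]. Our contribution is only to join these in a direct proof of Konno's theorems. For validity alone the saving is modest, since the convexity argument is already short. The larger saving is that the same formula also replaces the duality argument.

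In Section 2 we fix the notation and the assumptions, namely nonpositive reduced costs and a best known value at least equal to the current one. Section 3 contains the proofs, with the three theorems numbered as in [8]. These theorems allow ε = 0 and unbounded regions. As in [8], finite termination is not claimed. Section 4 gives two examples.

## 2. Definitions and the Canonical Form

Expressed in the nonbasic variables of a pair of feasible bases, a bilinear program reads

$$\max\ \psi(x,y)=\phi_0+c^tx+d^ty+x^tQy\qquad\text{s.t. } x\in X,\ y\in Y, \tag{2.1}$$

where $X\subseteq R^n_+$ and $Y\subseteq R^m_+$ are polyhedra and $\phi_0$ is the value at the current pair of vertices. Our $x,y,c,d$ are the $y_1,y_2,d_1,d_2$ of [8].

Let $\phi_{\max}$ be the best value found so far, let $\varepsilon\ge0$, and put $\gamma=\phi_{\max}+\varepsilon$. At the ε-locally maximum pairs where Konno generates cuts, $c\le0$, $d\le0$ and $\phi_{\max}\ge\phi_0$ hold by definition. For a cut in $x$ we assume only

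$$d\le0,\qquad \gamma\ge\phi_0,\qquad \emptyset\ne Y\subseteq R^m_+. \tag{2.2}$$

Thus $Y$ need not be bounded or contain the origin. Only Theorem 3.5 uses its description as a polyhedron.

**Definition 2.1.** Let $e_j$ be the $j$-th unit vector. The *intercepts* of Konno's cut are

$$\theta_j=\sup\{\tau\ge0\mid \psi(te_j,y)\le\gamma\ \text{ for all } 0\le t\le\tau,\ y\in Y\},\qquad j=1,\dots,n,$$

and the region cut off is

$$\Delta(\theta)=\Big\{x\ge0\ \Big|\ \sum_j x_j/\theta_j\le1\Big\}.$$

Here $x_j/\infty=0$. If $\theta_j=0$, we require $x_j=0$ and omit the term.

Let $q_j^t$ be the $j$-th row of $Q$, and define the *slopes* and the *slack* by

$$a_j(y)=c_j+q_j^ty,\qquad s(y)=\gamma-\phi_0-d^ty.$$

By (2.2), $s(y)\ge0$ on $Y$. By (2.1),

$$\psi(x,y)\le\gamma\iff\sum_j x_j\,a_j(y)\le s(y). \tag{2.3}$$

## 3. Cutting Planes

We assume (2.2), and take the infimum of the empty set to be $+\infty$.

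**Lemma 3.1** (Ratio test).

$$\theta_j=\inf\{\,s(y)/a_j(y)\mid y\in Y,\ a_j(y)>0\,\}. \tag{3.1}$$

*Proof.* Let $t\ge0$ and $y\in Y$. By (2.3), $\psi(te_j,y)\le\gamma$ means $t\,a_j(y)\le s(y)$. This is automatic if $a_j(y)\le0$, and otherwise says $t\le s(y)/a_j(y)$. ∎

The next observation is not needed for the theorems.

**Corollary 3.2.** If $Y$ is bounded and $\gamma>\phi_0$, then every $\theta_j$ is positive.

*Proof.* Choose $M>0$ with $a_j\le M$ on $Y$. Every ratio in (3.1) is at least $(\gamma-\phi_0)/M$. ∎

**Theorem 3.3** (Konno's main theorem). Under (2.2), $\psi(x,y)\le\phi_{\max}+\varepsilon$ for all $x\in\Delta(\theta)$ and $y\in Y$.

*Proof.* Let $J=\{j\mid x_ja_j(y)>0\}$. For $j\in J$ we have $0<\theta_j\le s(y)/a_j(y)$, by $x_j>0$ and (3.1). Hence

$$\sum_j x_j\,a_j(y)\ \le\ \sum_{j\in J}x_j\,a_j(y)\ \le\ s(y)\sum_{j\in J}\frac{x_j}{\theta_j}\ \le\ s(y).$$

By (2.3), this is the assertion. ∎

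When the intercepts are positive, the cut $\sum_j x_j/\theta_j\ge1$ therefore excludes the current vertex $x=0$ and keeps every pair of value above $\phi_{\max}+\varepsilon$. Konno applies it repeatedly.

**Cutting Plane Algorithm** (Konno [8]).

*Step 0.* Set $X'=X$ and $Y'=Y$.

*Step 1.* Find by local search an ε-locally maximum pair of vertices of $X'$ and $Y'$. Pass to its canonical form and update $\phi_{\max}$. (All we use about this pair is that $c\le0$ and $d\le0$.)

*Step 2.* Compute $\theta$ with $Y'$ in place of $Y$, and remove $\Delta(\theta)$ from $X'$. Stop if $X'$ is empty.

*Step 2′ (optional).* Repeat Step 2 with the two blocks interchanged, using the reduced $X'$. Stop if $Y'$ is empty.

*Step 3.* Return to Step 1.

In practice one retains the points on the cutting hyperplane, so that the regions remain polyhedra. The following proof covers either convention.

**Theorem 3.4.** If the algorithm stops, the best pair found is ε-optimal for the original program.

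*Proof.* Any feasible pair belongs to $X'\times Y'$ at the start and not at the end. At the step where it leaves, one of its components lies in the region cut off, and the other lies in the set used to compute that cut. By Theorem 3.3, with the blocks interchanged in Step 2′, its value is at most $\phi_{\max}+\varepsilon$ at that moment. The bound persists because $\phi_{\max}$ never decreases. ∎

It remains to compute the intercepts. Konno's linear program is (3.1) with the denominator scaled to one, as in [5].

**Theorem 3.5.** Assume (2.2) and let $Y=\{y\ge0\mid Fy\le f\}$. Then $\theta_j$ is the optimal value of the linear program

$$\begin{aligned}
\min\quad&(\phi_{\max}-\phi_0+\varepsilon)\,z_0-d^tz\\
\text{s.t.}\quad&Fz\le fz_0,\qquad c_jz_0+q_j^tz=1,\qquad z\ge0,\quad z_0\ge0,
\end{aligned} \tag{3.2}$$

where the value of an infeasible program is $+\infty$.

*Proof.* The mutually inverse substitutions

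$$(z,z_0)=(y,1)/a_j(y),\qquad y=z/z_0$$

match the points $y\in Y$ having $a_j(y)>0$ with the feasible points of (3.2) having $z_0>0$. The objective becomes $s(y)/a_j(y)$. By (3.1), its infimum over these points is $\theta_j$.

A feasible point with $z_0=0$ does no better. Fix any $y\in Y$. Then $y+tz\in Y$ and $a_j(y+tz)=a_j(y)+t$ for all $t\ge0$, so this case arises only when $Y$ is unbounded. By (3.1),

$$\theta_j\ \le\ \lim_{t\to\infty}\frac{s(y)-t\,d^tz}{a_j(y)+t}\ =\ -d^tz,$$

which is the objective value of $(z,0)$. ∎

Konno's proof of Theorem 3.5 assumes that $Y$ is bounded. In that setting the last display is not needed.

## 4. Numerical Examples

The ratio test lets us solve the example of [8, Section 4] by hand. With $w=v_1-v_2-1$, the problem is to maximize $v_1+(u_1-u_2)w$ over $u,v\ge0$ subject to

$$u_1+4u_2\le8,\qquad 4u_1+u_2\le12,\qquad 3u_1+4u_2\le12,$$

$$2v_1+v_2\le8,\qquad v_1+2v_2\le8,\qquad v_1+v_2\le5.$$

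We take $\varepsilon=0$ and note that $v_1,v_2\le4$ on the feasible region.

*First cut.* The pair $u=(0,2)$, $v=(0,4)$ has value 10. The nonbasic variables of the first block are $x_1=u_1$ and $x_2=8-u_1-4u_2$, and

$$(a_1,a_2)=(5w/4,\ w/4),\qquad s=10-v_1+2w.$$

We have $s-4w=12-3v_1+2v_2\ge0$, with equality at $v=(4,0)$, where $w=3$. So the least ratio $s/w$ with $w>0$ is 4, and $\theta=(16/5,\,16)$. The cut is $u_1-u_2\ge2$.

*Second cut.* The pair $u=(3,0)$, $v=(4,0)$ has value 13. Now $x_1=u_2$ and $x_2=12-4u_1-u_2$, and

$$(a_1,a_2)=(-5w/4,\ -w/4),\qquad s=13-v_1-3w.$$

We have $5s+28w=52+8v_1-13v_2\ge0$, with equality at $v=(0,4)$, where $w=-5$. So $\theta=(112/25,\,112/5)$, and the cut is $u_1-u_2\le-13/5$.

The two cuts are incompatible. By Theorem 3.4, the global maximum is 13, in agreement with [8].

Our second example explains why Definition 2.1 admits zero intercepts. Let

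$$\psi(x,y)=x(2y_1+2y_2-3),\qquad X=[0,1],\qquad Y=[0,1]^2,\qquad \phi_{\max}=\varepsilon=0.$$

At the origin $c=-3$ and $d=0$, and both pairs of adjacent vertices have value $-1$. The origin is thus a 0-locally maximum pair in the sense of [8]. But $s\equiv0$ and $a_1(1,1)=1$, so $\theta_1=0$. The positivity asserted in Lemma 3.2 of [8] therefore needs a hypothesis such as $\gamma>\phi_0$, which its proof uses and which holds whenever $\varepsilon>0$. Theorems 3.3–3.5 above do not require it.
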